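# The Exact Worst-Case Error of Strongly Convex Parameter-Server Optimization under Adaptive Row-Stochastic Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the straggler-robust algorithm of Atallah, Rahnavard and Enyioha, each of $n$ servers pulls the gradient of a random partition, and the servers then average with row-stochastic weights. The analysis of that algorithm rests on a bound for the column sums of the weights. We determine how far this bound can be relaxed when the weights may depend on past and current pulls. We assume smooth, $\sigma$-strongly convex partition functions, independent pulls, diminishing stepsizes and vanishing decoding errors. For column sums at most $c>1$, the worst-case limiting error is exactly $R_n/\sigma$, where $R_n$ is the speed of an explicit particle system. For $n\ge2$ it is positive unless all partitions share a minimizer, and it has order $\sqrt{c-1}$ as $c\downarrow1$. As $n$ grows, $R_n$ increases to the largest gradient bias obtainable by reweighting the partitions within Kullback–Leibler divergence $\log c$. For scalar problems and $c$ below an explicit threshold, the gap to this limit is asymptotic to an explicit multiple of $1/\log^2n$. With exact decoding, we also find the optimal mean-square rate for polynomially decaying stepsizes and imbalance.

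**Index Terms:** distributed optimization, parameter server, row-stochastic weights, lower bounds.

## I. Introduction

A server can easily normalize the weights it gives to incoming messages. It has less control over the total weight that other servers give to its own message. Consensus matrices in unreliable networks are therefore row stochastic, but seldom column stochastic. They may also depend on the data, since the partition that a server pulls can affect which of its messages arrive in time.

Atallah et al. [1] combined consensus among servers with the gradient codes of Tandon et al. [2] in the Straggler-Robust Distributed Optimization (SRDO) algorithm. Their Assumption 2 asks for row sums equal to $1$ and column sums at most $1-\mu$, with $\mu>0$. It does not ask that the weights be independent of the pulls. No square matrix has these row and column sums, and parts of the proof in [1] use doubly stochastic matrices instead. This leaves the question of what a column-sum bound $c>1$ can guarantee.

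Tsitsiklis et al. [3] showed that row stochasticity suffices for a common objective when the weights are fixed in advance. Lobel et al. [4] allow state-dependent doubly stochastic weights, and Aghajan and Touri [5] require column stochasticity in conditional expectation. Liang et al. [6] handle time-varying row-stochastic weights by changing the algorithm. Wu et al. [7] give upper bounds on the error caused by unbalanced weights in Byzantine-resilient aggregation. The closest work is that of Morral et al. [8]. They allow the weights to depend on the current observations, derive the mean field of a given protocol, and show that its limit can be displaced. To our knowledge, the largest possible displacement has not been determined.

Under the assumptions of Section II, we identify a worst network and its error for every $n\ge2$ and $c>1$ (Propositions 1 and 2). We then evaluate this error (Propositions 3 and 4), and find the convergence rate when the imbalance decays (Proposition 5).

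For integer $c$, the worst network performs a branching random walk with selection. The $1/\log^2n$ correction to the speed of such walks was predicted by Brunet and Derrida [9] and proved by Bérard and Gouéré [10]; see also [11]. For noninteger $c$, which includes every nearly balanced network, particles are averaged as well as copied, and those results do not apply. Our proof covers this case. It takes the exponential-sine test function from [9], [12], [13] and uses it in a potential of the form studied by Ben-Tal and Teboulle [14].

## II. Problem Setup

There are $n\ge2$ servers and $p$ partitions. Partition $l$ is pulled with probability $\gamma_l>0$, where $\sum_l\gamma_l=1$. The target is

$$x^*=\arg\min_{x\in\mathbb R^N}\sum_{l=1}^p\gamma_lf^{(l)}(x).$$

Uniform $\gamma$ gives the problem of [1]. From deterministic points $v_i(0)$, SRDO iterates

$$x_i(k+1)=v_i(k)-\alpha_k\nabla f^{(\iota_i(k))}(v_i(k))+\alpha_k\epsilon_i(k),\tag{1a}$$

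$$v_i(k+1)=\sum_{j=1}^n[W(k+1)]_{ij}\,x_j(k+1).\tag{1b}$$

Here $\iota_i(k)$ is the partition pulled by server $i$, and $\epsilon_i(k)$ is its decoding error.

For a family $Y=(Y_1,\dots,Y_n)$ of vectors, write $\|Y\|=\max_i\|Y_i\|_2$. Put

$$g_l=\nabla f^{(l)}(x^*),\qquad G=\max_l\|g_l\|,\qquad r(k)=\max_i\|v_i(k)-x^*\|.$$

Note that $\sum_l\gamma_lg_l=0$, and that $G=0$ exactly when all partitions share a minimizer. We call $\bar r=\limsup_kr(k)$ the *error floor*. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### A. Assumptions on the Functions and the Network

**Assumption 1.** Each $f^{(l)}$ is $\sigma$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2** (Bounded column sums). Each $W(k)$ lies in $\mathcal W_c$, the set of nonnegative $n\times n$ matrices with row sums $1$ and column sums at most $c$. Here $c>1$.

**Assumption 3** (Pulls). There is a filtration $(\mathcal F_k)$ such that $\iota(k)$, $\epsilon(k)$ and $W(k+1)$ are $\mathcal F_{k+1}$-measurable. The indices $\iota_1(k),\dots,\iota_n(k)$ are i.i.d. with law $\gamma$ and are independent of $\mathcal F_k$.

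**Assumption 4** (Stepsizes). The sequence $\alpha_k\in(0,1/L]$ is deterministic and nonincreasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Assumption 5** (Decoding). Almost surely, $\|\epsilon(k)\|\to0$.

A *network* is a sequence $W(k)$ satisfying Assumptions 2 and 3. It may react to all pulls made so far, but not to future ones. No connectivity is required.

**Remark 1.** In [1], coded gradients may be evaluated at the estimates of any server, with delay at most $H$. Suppose that the coded gradients are Lipschitz and that no pull has more stragglers than the code tolerates. Decoding is exact when all evaluation points agree, so

$$\|\epsilon(k)\|\le C\operatorname{diam}\{v_j(t):1\le j\le n,\ (k-H)_+\le t\le k\}.\tag{2}$$

Lemma 5 shows that (2) implies Assumption 5 when all weights are bounded below.

## III. Main Construction: The Rank-Based Network

For $y\in\mathbb R^n$, let $y_{[1]}\ge\dots\ge y_{[n]}$ be its sorted entries, and define

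$$(Sy)_i=\int_{i-1}^{i}y_{[\lceil\tau/c\rceil]}\,d\tau,\qquad 1\le i\le n.\tag{3}$$

Thus each entry receives mass $c$, and the highest $n$ units of mass are averaged in consecutive portions of size one.

If $\pi(j)$ is the index of the $j$th largest entry, then $Sy=Wy$, where $W_{i,\pi(j)}$ is the length of $(i-1,i]\cap(c(j-1),cj]$. This matrix belongs to $\mathcal W_c$. The *rank-based network in direction $u$* uses it with the scores $y_j=\langle u,x_j(k+1)\rangle$, breaking ties by index.

Let $J$ be the matrix with all entries $1/n$. The *$\delta$-smoothed* rank-based network uses $(1-\delta)W+\delta J\in\mathcal W_c$, whose entries are all at least $\delta/n$. It acts on the scores by $S^\delta=(1-\delta)S+\delta J$. For $0\le\delta\le1$, with inequalities read coordinatewise,

$$y\le y'\ \Rightarrow\ S^\delta y\le S^\delta y',\qquad S^\delta(ay+b\mathbf 1)=aS^\delta y+b\mathbf 1\quad(a\ge0).\tag{4}$$

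Regard a function $\xi:\{1,\dots,p\}\to\mathbb R$ as a random variable under $\gamma$, and write $\boldsymbol\xi(t)=(\xi(\iota_i(t)))_{i\le n}$. The associated particle system is

$$X(0)=0,\qquad X(t+1)=S\big(X(t)+\boldsymbol\xi(t)\big).\tag{5}$$

## IV. Theoretical Analysis Background

*1) Convexity.* Under Assumption 1, the map $x\mapsto x-\alpha\nabla f^{(l)}(x)$ is $(1-\sigma\alpha)$-Lipschitz for $0\le\alpha\le1/L$. The map $x\mapsto\nabla f^{(l)}(x)-\sigma x$ is $(L-\sigma)$-Lipschitz [15]. In particular,

$$r(k+1)\le(1-\sigma\alpha_k)r(k)+\alpha_k(G+\|\epsilon(k)\|),\tag{6}$$

so $r(k)$ is almost surely bounded under Assumption 5. For convex $h\ge0$ and $W\in\mathcal W_c$, Jensen's inequality gives

$$\sum_ih((Wy)_i)\le c\sum_jh(y_j).\tag{7}$$

*2) Weak majorization.* We use the following classical result.

**Theorem 1** ([16, Ch. 3]). Suppose that, for every $m$, the sum of the $m$ largest entries of $y$ is at most the corresponding sum for $y'$. Then $U(y)\le U(y')$ for every symmetric, convex, coordinatewise nondecreasing function $U$.

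*3) Entropy duality.* Let $\Lambda(\theta)=\log\mathbb Ee^{\theta\xi}$ and $\mathrm{KL}(q\|\gamma)=\sum_lq_l\log(q_l/\gamma_l)$. Then [17]

$$s_\infty(\xi):=\inf_{\theta>0}\frac{\log c+\Lambda(\theta)}{\theta}=\max\Big\{\sum_lq_l\xi(l):\mathrm{KL}(q\|\gamma)\le\log c\Big\},\tag{8}$$

where $q$ ranges over probability vectors. If $c\,\mathbb P(\xi=\max\xi)<1$, the infimum is attained at a unique $\theta_*>0$, and $s_\infty=\Lambda'(\theta_*)<\max\xi$. For nonconstant $\xi$, we have $s_\infty\to\max\xi$ as $c\uparrow1/\mathbb P(\xi=\max\xi)$.

*4) A scalar recursion.* The proofs of all lemmas are in the Appendix.

**Lemma 1.** Let $b_m\in(0,1]$ with $\sum b_m=\infty$, and let $\sum d_m$ converge. If $z_{m+1}\le(1-b_m)z_m+b_ma_m+d_m$, then $\limsup z_m\le\limsup a_m$.

## V. Convergence Analysis

### A. The Exact Error Floor

**Lemma 2.** The system (5) has the following properties.

(a) For all $t$, $\max X(t)-\min X(t)\le D\log n$, where $D$ depends only on $c$ and $\xi$.

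(b) The ratio $\max X(t)/t$ converges almost surely and in $L^1$ to a constant $s_n(\xi)$. For every $T\ge1$,
$$\mathbb E\min X(T)\le Ts_n(\xi)\le\mathbb E\max X(T).$$

(c) For any network and any $k$, let $Y(0)=0$ and $Y(t+1)=W(k+t+1)(Y(t)+\boldsymbol\xi(k+t))$. Then for all real $b$,
$$\mathbb E[(\max Y(T)-b)_+\mid\mathcal F_k]\le\mathbb E(\max X(T)-b)_+.$$

**Definition 1.** Let $\xi_u(l)=-\langle u,g_l\rangle$ and

$$R_n=\max_{\|u\|=1}s_n(\xi_u).$$

By (4), the function $u\mapsto s_n(\xi_u)$ is $G$-Lipschitz, so the maximum exists. Below, $\mathbf g(k)$ denotes the family $(g_{\iota_i(k)})_{i\le n}$.

**Lemma 3.** There is a deterministic sequence $e_T\to0$ with the following property. For any network and any $k$, the process
$$Z(0)=0,\qquad Z(t+1)=W(k+t+1)\big(Z(t)-\mathbf g(k+t)\big)$$
satisfies $\mathbb E[\|Z(T)\|\mid\mathcal F_k]\le T(R_n+e_T)$.

**Lemma 4.** Let Assumptions 1 and 4 hold, and let the weights be row stochastic. Define
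$$Y(0)=0,\qquad Y(t+1)=W(k+t+1)\big(Y(t)-\alpha_{k+t}\mathbf g(k+t)\big).$$
Then
$$r(k+T)\le r(k)\prod_{t<T}(1-\sigma\alpha_{k+t})+\|Y(T)\|+\sum_{t<T}\alpha_{k+t}\big(L\|Y(t)\|+\|\epsilon(k+t)\|\big).$$

**Lemma 5.** Let Assumptions 1–4 and (2) hold. If all entries of all $W(k)$ are at least some $\nu>0$, then Assumption 5 holds.

**Proposition 1.** Under Assumptions 1–5, every network satisfies $\bar r\le R_n/\sigma$ almost surely.

*Proof.* Fix $T$ and put $\beta_m=\alpha_{(m+1)T}$. Then $\beta_m\le\alpha_k\le\beta_{m-1}$ for $mT\le k<(m+1)T$. Also $\sum\beta_m=\infty$ and $\sum\beta_m^2<\infty$. Write $d_m$ for any term of order
$$O(\beta_{m-1}-\beta_m+\beta_{m-1}^2),$$
with a constant that may depend on $T$ and on the sample path. Such terms are absolutely summable.

Let $Z^m$ be the process of Lemma 3 started at $k=mT$. The process of Lemma 4 started at that time satisfies $\|Y(T)\|=\beta_m\|Z^m(T)\|+d_m$ and $\|Y(t)\|\le TG\beta_{m-1}$. Since $r$ is bounded,
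$$r((m+1)T)\le(1-\sigma T\beta_m)\,r(mT)+\beta_m\big(\|Z^m(T)\|+o(1)\big)+d_m.$$
The series
$$\sum_m\beta_m\big(\|Z^m(T)\|-\mathbb E[\|Z^m(T)\|\mid\mathcal F_{mT}]\big)$$
is an $L^2$-bounded martingale, so it converges almost surely. Lemmas 1 and 3 give $\limsup_mr(mT)\le(R_n+e_T)/\sigma$. By (6), the same bound holds for $\bar r$. Let $T\to\infty$. ∎

**Proposition 2.** Let Assumptions 1–5 hold, and let $u$ attain the maximum in Definition 1.

(a) The rank-based network in direction $u$ has $\bar r\ge R_n/L$ almost surely.

(b) If $L=\sigma$, then under this network every $v_i(k)$ converges almost surely to $x^*+(R_n/\sigma)u$.

(c) For every $\eta>0$ there is a $\delta>0$ such that the $\delta$-smoothed network has $\bar r\ge(R_n-\eta)/L$ almost surely.

*Proof.* Consider the $\delta$-smoothed network, allowing $\delta=0$. Put $\xi=\xi_u$ and $y_i(k)=\langle u,v_i(k)-x^*\rangle$. Since $\nabla f^{(l)}(x)-\sigma x$ is $(L-\sigma)$-Lipschitz, (1) and (4) give

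$$y(k+1)\ge S^\delta\big((1-\sigma\alpha_k)y(k)+\alpha_k\boldsymbol\xi(k)\big)-\alpha_k\big((L-\sigma)\bar r+o(1)\big)\mathbf 1.\tag{9}$$

Keep $T,\beta_m,d_m$ from the previous proof. Define $X^m(0)=0$ and $X^m(t+1)=S^\delta(X^m(t)+\boldsymbol\xi(mT+t))$. By (4), (9) and induction on $t\le T$,
$$y(mT+t)\ge z_t\mathbf 1+\beta_mX^m(t),$$
where $z_0=\min y(mT)$ and
$$z_{t+1}=(1-\sigma\beta_m)z_t-\beta_m\big((L-\sigma)\bar r+o(1)\big)-d_m.$$
Consequently,
$$\min y((m+1)T)\ge(1-\sigma T\beta_m)\min y(mT)+\beta_m\big(\min X^m(T)-T(L-\sigma)\bar r-o(1)\big)-d_m.$$

The variables $\min X^m(T)$ are bounded and i.i.d. Call their mean $Ta_{T,\delta}$. Then $\sum_m\beta_m(\min X^m(T)-Ta_{T,\delta})$ converges almost surely. Lemma 1, applied pathwise to $-\min y(mT)$, gives

$$\sigma\liminf_k\min y(k)\ge a_{T,\delta}-(L-\sigma)\bar r.\tag{10}$$

We passed from multiples of $T$ to all $k$ because, by (9), $\min y(k)$ falls by at most $O(\alpha_k)$ in one step.

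Since $\min y(k)\le r(k)$, (10) implies $L\bar r\ge a_{T,\delta}$. Lemma 2 gives $a_{T,0}\to R_n$, which proves (a). For (c), choose $T$ with $a_{T,0}>R_n-\eta$ and use the continuity of $a_{T,\delta}$ in $\delta$.

If $L=\sigma$ and $\delta=0$, then (10) gives $\liminf_k\langle u,v_i(k)-x^*\rangle\ge R_n/\sigma$. Proposition 1 gives $\limsup_k\|v_i(k)-x^*\|\le R_n/\sigma$. Together these prove (b). ∎

**Remark 2.** Any vectors $g_l$ with $\sum_l\gamma_lg_l=0$ arise from the functions $f^{(l)}(x)=\frac\sigma2\|x\|^2+\langle g_l,x\rangle$. Hence $R_n/\sigma$ is the exact worst-case floor for every choice of $n,c,\gamma$ and $(g_l)$. By Lemma 5, Propositions 1 and 2(c) also apply to the coded, delayed algorithm of Remark 1 on complete graphs with weights bounded below.

**Remark 3.** The floor is caused by the dependence of the weights on the pulls. For deterministic weights, the process of Lemma 3 satisfies $\mathbb E\|Z(T)\|^2\le nG^2T$. The proof of Proposition 1 then gives $\bar r=0$ for every $c$, in agreement with [3].

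### B. The Size of the Floor

In Lemma 6 and Proposition 3, we fix $\xi$ and a real number $c>1$ with $c\,\mathbb P(\xi=\max\xi)<1$. Constants may depend on both.

**Lemma 6.** For small $\omega>0$ and either choice of sign, put
$$s_\pm=s_\infty-\frac{\Lambda''(\theta_*)}{2\theta_*}\omega^2\pm\omega^3.$$
There are $\theta=\theta_*+O(\omega^2)$ and $\lambda_\pm=1\mp\theta_*\omega^3+O(\omega^4)$ such that $\psi(x)=e^{\theta x}\sin\omega x$ satisfies
$$c\,\mathbb E\psi(x+\xi-s_\pm)=\lambda_\pm\psi(x)\qquad\text{for all real }x.$$

**Proposition 3.** If $c>1$ and $c\,\mathbb P(\xi=\max\xi)<1$, then as $n\to\infty$,
$$s_n(\xi)=s_\infty(\xi)-\frac{\pi^2\theta_*\Lambda''(\theta_*)}{2\log^2n}+O\!\left(\frac{\log\log n}{\log^3n}\right).$$

*Proof.* Write $\ell=\pi/\omega$, and fix $M$ with $|\xi-s_\pm|\le M$ for all small $\omega$. We prove $s_n\le s_++O(\omega^3)$ and $s_n\ge s_--O(\omega^3)$, each for a choice of $\ell$ with $\theta_*\ell=\log n+O(\log\log n)$. These two bounds give the claim. Note that $e^{\theta\ell}\asymp e^{\theta_*\ell}$.

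*Upper bound.* Take $\theta_*\ell=\log n+4\log\log n$, and put
$$A=\omega^2/n,\qquad x_1=\ell-2/\theta,\qquad x_2=x_1-M.$$
Let $h$ be zero on $(-\infty,0]$, equal to $A\psi$ on $[0,x_1]$, and continued by its tangent line beyond $x_1$. With $\varphi=\arctan(\omega/\theta)\le\omega/\theta$, the derivatives of $\psi$ are
$$\psi^{(j)}(x)=(\theta^2+\omega^2)^{j/2}e^{\theta x}\sin(\omega x+j\varphi).$$
Hence $h$ is nonnegative, nondecreasing and convex. Also $h'(x_2)\asymp A\omega e^{\theta_*\ell}\asymp\log n$, so $h'(x_2)>1$ for large $n$. Moreover,

$$c\,\mathbb Eh(x+\xi-s_+)\le h(x)+CA\omega\qquad\text{for }x\le x_2.\tag{11}$$

For $M\le x\le x_2$, this follows from Lemma 6 and $\lambda_+\le1$. For $x<M$, the left side is at most $c\,h(2M)=O(A\omega)$.

Define the potential
$$\Phi(y)=\min_{a\in\mathbb R}\Big\{a+\sum_ih(y_i-a)\Big\}.$$
The expression in braces tends to infinity as $|a|\to\infty$, so a minimizer $a$ exists. It satisfies $y_i-a\le x_2$ for every $i$, because otherwise increasing $a$ would lower the value. In particular, $\Phi(y)\ge a\ge\max y-\ell$.

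Use $a+s_+$ as a candidate at the next step. By (7) and (11),
$$\mathbb E\,\Phi\big(S(y+\boldsymbol\xi)\big)\le a+s_++c\sum_i\mathbb Eh(y_i-a+\xi-s_+)\le\Phi(y)+s_++C\omega^3.$$
Since $\Phi(0)\le0$, we get $\mathbb E\max X(T)\le\ell+T(s_++C\omega^3)$. Divide by $T$ and let $T\to\infty$.

*Lower bound.* Take $\theta_*\ell=\log n-14\log\log n$ and write $\lambda=\lambda_-$. The function $\psi$ is nonpositive on $[-M,0]$ and on $[\ell,\ell+M]$. Therefore $\psi\mathbf 1_{[0,\ell]}$ satisfies the inequality

$$c\,\mathbb E\phi(x+\xi-s_-)\ge\lambda\phi(x)\qquad\text{for all }x.\tag{12}$$

So does its nondecreasing envelope $\psi_0(x)=\sup_{x'\le x}(\psi\mathbf 1_{[0,\ell]})(x')$, which is a supremum of translates. Now define
$$h(x)=\mathbf 1_{\{x\ge0\}}\,c\,\mathbb E\psi_0(x+\xi-s_-).$$
Then $h\ge\lambda\psi_0$, so $h$ also satisfies (12). It is nondecreasing and bounded by $B=Ce^{\theta_*\ell}$. Since $s_\infty<\max\xi$, we have $h(0)\ge\kappa\omega$. Thus $z=nh(0)$ satisfies $z/B\ge\kappa\log^{13}n$.

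Put
$$Q_t=\sum_ih(X_i(t)-ts_-),\qquad y=X(t)+\boldsymbol\xi(t)-(t+1)s_-\mathbf 1,\qquad V_t=c\sum_ih(y_i).$$
Then $Q_0=z$. We claim that

$$Q_{t+1}\ge\min\{z,\,V_t-B\}.\tag{13}$$

Indeed, $F(\tau)=h(y_{[\lceil\tau/c\rceil]})$ is nonincreasing on $(0,cn]$ and has integral $V_t$. By (3), $Q_{t+1}\ge\sum_{i=1}^nF(i)$. If $F(n)>0$, every term of this sum is at least $h(0)$. If $F(n)=0$, the sum is at least $\int_1^{cn}F\ge V_t-B$. This proves (13).

Condition on a past with $Q_t\ge z$. By (12), $V_t$ has mean $\mu_t\ge\lambda z$. By independence, its variance is at most $cB\mu_t$. For large $n$,
$$\mu_t-z-B\ge\mu_t(1-1/\lambda-B/z)\ge\kappa\omega^3\mu_t.$$
Chebyshev's inequality and (13) bound the conditional probability of $Q_{t+1}<z$ by $CB/(\omega^6z)=O(\log^{-7}n)$.

Take $T=\lceil\log^4n\rceil$. With probability $1-O(\log^{-3}n)$ we have $Q_T>0$, which implies $\max X(T)\ge Ts_-$. In all cases $\max X(T)\ge T(s_--M)$. Lemma 2 now gives
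$$s_n\ge\frac{\mathbb E\max X(T)-D\log n}{T}\ge s_--O(\log^{-3}n).\qquad∎$$

When $N=1$, we have $R_n=\max\{s_n(\xi_1),s_n(\xi_{-1})\}$. Proposition 3 then gives the expansion of $R_n$ whenever its hypothesis holds for both signs.

**Proposition 4.** Let $G>0$, and let $\varsigma^2$ be the largest eigenvalue of $\Sigma=\sum_l\gamma_lg_lg_l^{\mathsf T}$.

(a) For every $c>1$, we have $0<R_2\le R_3\le\cdots$, and $R_n$ converges to
$$R_\infty=\max\Big\{\Big\|\sum_lq_lg_l\Big\|:\mathrm{KL}(q\|\gamma)\le\log c\Big\}\le G\sqrt{2\log c}.$$

(b) As $c\downarrow1$,
$$R_2\sim\varsigma\sqrt{\frac{c-1}{2\pi}},\qquad R_\infty\sim\varsigma\sqrt{2(c-1)}.$$
In particular, $R_n\asymp\varsigma\sqrt{c-1}$ uniformly in $n\ge2$.

*Proof.* Lemma 2(c), with $b$ sufficiently negative, shows that no network gives a larger expected maximum than (5). Hence $s_n$ is nondecreasing in $c$. It is also nondecreasing in $n$, since a network may leave one server isolated.

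By (7), $\mathbb E\sum_ie^{\theta X_i(T)}\le n(ce^{\Lambda(\theta)})^T$ for every $\theta>0$. Jensen's inequality then gives $s_n\le s_\infty$. Proposition 3 gives $s_n\to s_\infty$ when $c\,\mathbb P(\xi=\max\xi)<1$. For larger $c$ and nonconstant $\xi$, apply it with $c'\uparrow1/\mathbb P(\xi=\max\xi)$ and use monotonicity in $c$. The case of constant $\xi$ is trivial.

By (8), $\max_{\|u\|=1}s_\infty(\xi_u)=R_\infty$, so $R_n\to R_\infty$. Pinsker's inequality and $\sum_l\gamma_lg_l=0$ give $R_\infty\le G\sqrt{2\log c}$.

Now let $n=2$ and $c=1+\varepsilon\le2$. Then
$$Sy=\big(y_{[1]},\ \varepsilon y_{[1]}+(1-\varepsilon)y_{[2]}\big).$$
The gap just before mixing satisfies $\Delta_t=|(1-\varepsilon)\Delta_{t-1}+\zeta_t|$, where $\zeta_t=\xi(\iota_1(t))-\xi(\iota_2(t))$. Since $\zeta_t$ is symmetric, $\Delta_t$ has the law of $|\sum_{j=0}^t(1-\varepsilon)^j\zeta_j|$. Mixing raises the average of the two entries by $\varepsilon\Delta_t/2$. For centered $\xi$, it follows that

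$$s_2(\xi)=\frac\varepsilon2\,\mathbb E\Big|\sum_{j\ge0}(1-\varepsilon)^j\zeta_j\Big|.\tag{14}$$

This is positive for nonconstant $\xi$. With monotonicity in $c$, this completes (a).

By the central limit theorem, $\sqrt\varepsilon\sum_j(1-\varepsilon)^j(g_{\iota_1(j)}-g_{\iota_2(j)})$ converges in law to $\mathcal N(0,\Sigma)$ as $\varepsilon\downarrow0$. Its second moments are bounded. Thus (14) gives
$$s_2(\xi_u)/\sqrt\varepsilon\to\sqrt{u^{\mathsf T}\Sigma u/(2\pi)}.$$
The convergence is uniform on the unit sphere, because these functions of $u$ are uniformly Lipschitz. This proves the estimate for $R_2$.

Finally, $\mathrm{KL}(q\|\gamma)\sim\frac12\sum_l(q_l-\gamma_l)^2/\gamma_l$ as $q\to\gamma$. For small $t$, the maximum of $\|\sum_lq_lg_l\|$ subject to $\sum_l(q_l-\gamma_l)^2/\gamma_l\le t$ is $\varsigma\sqrt t$. The upper bound is Cauchy–Schwarz, and equality holds when $q_l-\gamma_l$ is proportional to $\gamma_l\langle u,g_l\rangle$ for a top eigenvector $u$ of $\Sigma$. This proves the estimate for $R_\infty$. ∎

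## VI. Convergence Rate

Let the column-sum bound $c_k$ now vary with $k$. If $c_k\to1$, then Propositions 1 and 4(a), applied from a late starting time, give $\bar r=0$. The next result gives the rate.

**Proposition 5.** Let Assumptions 1, 3 and 4 hold with $\epsilon(k)=0$, and fix $n\ge2$. Suppose that
$$\alpha_k=(k+k_0)^{-a},\qquad W(k)\in\mathcal W_{c_k},\qquad c_k=1+(k+k_0)^{-b},$$
where $k_0\ge1$, $\frac12<a<1$ and $b>0$. Put $\rho=\min\{a,b\}$. Then $\mathbb E\,r(k)^2=O(k^{-\rho})$, uniformly over networks. If $L=\sigma$ and $G>0$, some network has $\mathbb E\,r(k)^2\ge\kappa k^{-\rho}$ for all large $k$.

*Proof. Upper bound.* Apply Lemma 4 with $k\ge1$ and $T\le\lceil k^\rho\rceil$. The pulled vectors $\mathbf g$ are centered, so (7) gives
$$\mathbb E\sum_i\|Y_i(t+1)\|^2\le c_{k+t+1}\Big(\mathbb E\sum_i\|Y_i(t)\|^2+nG^2\alpha_k^2\Big).$$
The product of the factors $c_{k+t+1}$ over the window is at most $e^2$. Hence $\mathbb E\|Y(t)\|^2\le C\alpha_k^2k^\rho$ for $t\le T$.

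Put $w(k)=(\mathbb E\,r(k)^2)^{1/2}$ and $\tau_k=\alpha_kk^\rho\le1$. Since $\alpha_kT\le2$, Minkowski's inequality gives

$$w(k+T)\le w(k)\prod_{t<T}(1-\sigma\alpha_{k+t})+C\tau_kk^{-\rho/2}.\tag{15}$$

For $T=\lceil k^\rho\rceil$, the product is at most $1-\kappa\tau_k$. Since $a<1$, we also have $((k+T)/k)^{\rho/2}=1+o(\tau_k)$. By induction, $k^{\rho/2}w(k)$ is bounded at the endpoints of consecutive windows. Inequality (15) extends the bound to the times between them.

*Lower bound.* Choose a unit vector $u$ with $\xi_u$ nonconstant, and put $y_i(k)=\langle u,v_i(k)-x^*\rangle$. Since $L=\sigma$, step (1a) maps $y_i$ to $(1-\sigma\alpha_k)y_i+\alpha_k\xi_u(\iota_i(k))$.

If $b\ge a$, take $W(k)=J$. Each of the last $\lfloor k^a\rfloor$ iterations contributes at least $\kappa\alpha_k^2$ to the variance of $y_1(k)$. The variance is therefore at least $\kappa k^{-a}$.

If $b<a$, run the rank-based network with parameter $c_k$ on servers $1$ and $2$, and isolate the others. Their gap before mixing satisfies
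$$\Delta_k=\big|(1-\sigma\alpha_k)(2-c_k)\Delta_{k-1}+\alpha_k\zeta_k\big|.$$
By symmetry, $\Delta_k$ has the law of the absolute value of a constant plus a weighted sum of the $\zeta_j$. The last $\lfloor k^b\rfloor$ weights are of order $\alpha_k$. Let $Z$ be that part of the sum. It is symmetric and independent of the rest, so Hölder's inequality gives
$$\mathbb E\Delta_k\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\kappa\alpha_kk^{b/2}.$$

The mean $m_k=\frac12\mathbb E(y_1(k)+y_2(k))$ obeys
$$m_{k+1}=(1-\sigma\alpha_k)m_k+\tfrac12(c_{k+1}-1)\mathbb E\Delta_k.$$
The contribution of $m_0$ decays faster than any power of $k$. All added terms are nonnegative, and each of the last $\lfloor k^a\rfloor$ of them contributes at least $\kappa\alpha_kk^{-b/2}$ to $m_k$. Thus $m_k\ge\kappa k^{-b/2}$ for large $k$, and $\mathbb E\,r(k)^2\ge m_k^2$. ∎

Within this family, the usual mean-square rate $O(\alpha_k)$ is guaranteed for all instances and networks if and only if $c_k-1=O(\alpha_k)$.

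## VII. Numerical Example

Let $f^{(1)}(x)=\frac12(x-1)^2$ and $f^{(2)}(x)=\frac12(x+1)^2$ be pulled with equal probabilities, so that $x^*=0$. Decode exactly and take $c=1.01$. Under the rank-based network with $u=1$, all servers converge almost surely to $R_n$.

The normal approximation to (14) gives $R_2\approx0.040$. The limit $R_\infty$ solves
$$\tfrac12\big[(1+R)\log(1+R)+(1-R)\log(1-R)\big]=\log1.01,$$
so $R_\infty\approx0.141$. The coefficient of $1/\log^2n$ in Proposition 3 is about $0.69$. These values come from the formulas above, not from simulation.

An imbalance of one percent can therefore move two servers about four percent of the way to the minimizer of a single partition. As the number of servers grows, this rises to about fourteen percent.

## VIII. Conclusion

Under Assumptions 1–5, the worst-case error floor of SRDO with adaptive weights is $R_n/\sigma$, and the rank-based network attains it. Unless the partitions share a minimizer, no fixed column-sum bound above one guarantees convergence to the optimizer, even with exact decoding on a complete graph. Any bound tending to one does guarantee it. We have not treated merely convex partitions, missed pulls, or decoding errors that persist because a pull has more stragglers than the code tolerates.

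## Appendix

### A. Proof of Lemma 1

Let $t_m=\sum_{j\ge m}d_j$, so that $t_m\to0$. The sequence $z'_m=z_m+t_m$ satisfies
$$z'_{m+1}\le(1-b_m)z'_m+b_m(a_m+t_m).$$
For $A>\limsup a_m$, we eventually have $(z'_{m+1}-A)_+\le(1-b_m)(z'_m-A)_+$. Since $\sum b_m=\infty$, this positive part tends to zero. ∎

### B. Proof of Lemma 2

(a) For $i\ge2$, put $\kappa_i=\log i-\int_{i-1}^i\log\lceil\tau/c\rceil\,d\tau$. Each $\kappa_i$ is positive because $c>1$, and $\kappa_i\to\log c$. Hence $\kappa_0=\inf_{i\ge2}\kappa_i>0$. Let $w=\max\xi-\min\xi$ and $D=w/\kappa_0$.

We show by induction that $X_{[1]}(t)-X_{[i]}(t)\le D\log i$ for all $i$. Adding the noise increases each of these differences by at most $w$. For $y=X(t)+\boldsymbol\xi(t)$, the vector $Sy$ is sorted and $(Sy)_1=y_{[1]}$. So for $i\ge2$,
$$(Sy)_1-(Sy)_i\le w+D(\log i-\kappa_i)\le D\log i.$$

(b) We use a subadditivity argument, as in [10]. By (4), $\max X(mT)$ is at most a sum of $m$ independent copies of $\max X(T)$. Likewise, $\min X(mT)$ is at least a sum of $m$ independent copies of $\min X(T)$. The steps are bounded, so by the strong law all limit points of $\max X(t)/t$ lie almost surely in
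$$[\,\mathbb E\min X(T)/T,\ \mathbb E\max X(T)/T\,].$$
This holds for every $T$, and by (a) the lengths of these intervals tend to zero. Hence the ratio converges almost surely to a constant. Bounded convergence gives convergence in $L^1$.

(c) Let $W\in\mathcal W_c$. The sum of any $m$ entries of $Wy$ has the form $\sum_jw_jy_j$, with $0\le w_j\le c$ and $\sum_jw_j=m$. It is therefore at most
$$\int_0^my_{[\lceil\tau/c\rceil]}\,d\tau=\sum_{i\le m}(Sy)_i.$$
By Theorem 1, $U(Sy)=\max_{W\in\mathcal W_c}U(Wy)$ for every symmetric, convex, nondecreasing $U$. In particular, $U\circ S$ has the same three properties.

By induction, so do the functions $U_0(y)=(\max y-b)_+$ and $U_{t+1}(y)=\mathbb E\,U_t(S(y+\boldsymbol\xi))$. It follows that $U_{T-t}(Y(t))$ is a supermartingale with respect to $\mathcal F_{k+t}$. Its initial value is $U_T(0)=\mathbb E\,U_0(X(T))$. ∎

### C. Proof of Lemma 3

Let $\mathcal U$ be a finite $\eta$-net of the unit sphere. Since $\|Z(T)\|\le GT$,
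$$\|Z(T)\|\le TR_n+\eta GT+\sum_{u\in\mathcal U}\Big(\max_i\langle u,Z_i(T)\rangle-TR_n\Big)_+.$$
By Lemma 2(c), the conditional mean of each term in the sum is at most the corresponding mean for (5) with $\xi=\xi_u$. That mean is $o(T)$ by Lemma 2(b), and it does not depend on $k$ or on the network. Since $\eta>0$ is arbitrary, the claim follows. ∎

### D. Proof of Lemma 4

Put $w_i(t)=v_i(k+t)-x^*-Y_i(t)$, and abbreviate $\alpha=\alpha_{k+t}$ and $l=\iota_j(k+t)$. Each $w_i(t+1)$ is a convex combination, over $j$, of the vectors
$$w_j(t)-\alpha\big[\nabla f^{(l)}(x^*+w_j(t)+Y_j(t))-\nabla f^{(l)}(x^*)\big]+\alpha\epsilon_j(k+t).$$
Removing $Y_j(t)$ from the argument of the gradient changes this vector by at most $\alpha L\|Y(t)\|$. The contraction property of the gradient step then gives
$$\|w(t+1)\|\le(1-\sigma\alpha)\|w(t)\|+\alpha\big(L\|Y(t)\|+\|\epsilon(k+t)\|\big).$$
Iterate this, and use $\|w(0)\|=r(k)$ and $r(k+T)\le\|w(T)\|+\|Y(T)\|$. ∎

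### E. Proof of Lemma 5

Let $\hat r(k)=\max_{t\le k}r(t)$, and let $\Delta(k)$ be the diameter of $\{v_i(k)\}_{i\le n}$. By (2) and Assumption 1, step (1a) moves each estimate by at most $C\alpha_k(1+\hat r(k))$. A row-stochastic matrix with entries at least $\nu$ multiplies the diameter by at most $1-n\nu$. Hence
$$\Delta(k+1)\le(1-n\nu)\big(\Delta(k)+C\alpha_k(1+\hat r(k))\big),$$
and so $\Delta(k)=o(1)(1+\hat r(k))$.

For $k\ge H$, every point in (2) lies within $CH\alpha_{k-H}(1+\hat r(k))$ of the convex hull of the $v_i(k-H)$. Therefore $\|\epsilon(k)\|=o(1)(1+\hat r(k))$. For large $k$, (6) now gives
$$r(k+1)\le(1-\sigma\alpha_k/2)\,\hat r(k)+\alpha_k(G+\sigma/2)\le\max\{\hat r(k),\,1+2G/\sigma\}.$$
Thus $\hat r$ is bounded, and $\|\epsilon(k)\|\to0$. ∎

### F. Proof of Lemma 6

The function $\Lambda$ is analytic near $\theta_*$, and $\operatorname{Im}\Lambda(\theta+\mathrm i\omega)/\omega=\Lambda'(\theta)+O(\omega^2)$. Since $\Lambda''(\theta_*)>0$, the intermediate value theorem gives a $\theta=\theta_*+O(\omega^2)$ for which this ratio equals $s_\pm$. Then $\lambda_\pm=c\,\mathbb Ee^{(\theta+\mathrm i\omega)(\xi-s_\pm)}$ is real and positive. Multiplying by $e^{(\theta+\mathrm i\omega)x}$ and taking imaginary parts gives the stated identity.

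The function $\log c+\Lambda(\theta)-\theta s_\infty$ and its derivative both vanish at $\theta_*$. Therefore
$$\log\lambda_\pm=\theta(s_\infty-s_\pm)-\tfrac12\Lambda''(\theta)\omega^2+O(\omega^4)=\mp\theta_*\omega^3+O(\omega^4).\qquad∎$$
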